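# The exact dimension-free order of $L^p$ approximation on a box by multi layer $q$-deformed and $\lambda$-parametrized hyperbolic tangent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real functions on $[0,1]^N$ that are 1-Lipschitz for the maximum norm, and approximate them in $L^p$, $1\le p<\infty$, for Lebesgue measure. The networks are activated by a $q$-deformed and $\lambda$-parametrized hyperbolic tangent, with unrestricted depth and weights. For small error $\varepsilon$, the logarithm of the number of neurons needed has the exact order $N\log(1+1/(N\varepsilon))$. Thus $e^{C_p/\varepsilon}$ neurons suffice in every dimension. This gives a Jackson type inequality for $m$ neurons, with the modulus of continuity taken at $1/\log m$ and a constant depending only on $p$. Its order cannot be improved, and it extends to Banach space valued functions exactly when the space is finite dimensional. The main step also shows that Boolean functions of total influence $I\ge1$ are approximated, within any fixed error, by circuits of size $2^{O(I)}$.

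## 1. Introduction

Anastassiou [1] proved Jackson type inequalities for neural network operators, and for their multi layer iterates, induced by

$$g_{q,\lambda}(x)=\frac{e^{\lambda x}-qe^{-\lambda x}}{e^{\lambda x}+qe^{-\lambda x}},\qquad q,\lambda>0. \tag{1}$$

The errors are bounded through the modulus of continuity for the maximum norm,
$$\omega_1(f,\delta)=\sup\{|f(x)-f(y)|:\|x-y\|_\infty\le\delta\}.$$
On $[0,1]^N$ his normalized operator has $(n+1)^N$ terms, and the bound carries a factor exponential in $N$. The usual rates for $m$ neurons are powers of $m^{-1/N}$, see [5], [18]. They give no information once $N$ exceeds $\log m$.

The closest earlier work is by Austin [2], see also [3], [4]. He showed that a function which is Lipschitz for the maximum norm is close in $L^1$ to a function of boundedly many coordinates. Their number is exponential in a power of $1/\varepsilon$, so a grid in those coordinates has doubly exponential size. For the Euclidean norm, random feature networks need a width that grows with $N$ [12].

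On the discrete cube, consider Boolean functions of total influence $I$ and a fixed error. Friedgut's method [8] gives approximations with $2^{O(I^2)}$ Fourier terms. Kelman, Kindler, Lifshitz, Minzer and Safra [14] reduced this to $2^{O(I\log I)}$. The bound $2^{O(I)}$ would follow from the Fourier entropy-influence conjecture [9], which to our knowledge remains open, see [20].

In this article we show that the dimension disappears from the Jackson inequality in $L^p$, $p<\infty$, and we find the exact order:

$$E_m(f)_p\le C_p\,\omega_1\Big(f,\frac1{\log m}\Big)\qquad\text{for all }N\ge 1,\ m\ge2,\ f\in C([0,1]^N). \tag{2}$$

We neither prove nor use the conjecture of [9]. Instead, the layers of the network rebuild the function one block of variables at a time. Only crude Fourier sparsity of the restrictions to small blocks is needed. The difficulty is to keep the errors of many successive reconstructions from piling up.

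Several known ideas enter the proof. We use the least mean squares filter, whose output error exceeds its input error only by an additive term [11], in its $p$-norm form [15] and with delayed updates [16]. We use Goldreich–Levin decoding [10], made economical by BCH codes as in [7]. Old data are sampled more heavily than fresh data, as in multilevel Picard schemes [6].

A *network with $m$ neurons* is a function

$$\mathcal N(x)=c_0+\sum_{i=1}^m c_iz_i,\qquad z_i=g_{q,\lambda}\Big(\langle a_i,x\rangle+\sum_{j<i}b_{ij}z_j+b_i\Big). \tag{3}$$

All parameters are arbitrary and may depend nonlinearly on the target, and every feed-forward architecture is included. We write $E_m(f)_p$ for the distance in $L^p([0,1]^N)$ from $f$ to these networks. The class $\mathrm{Lip}_N$ consists of the real functions on $[0,1]^N$ that are 1-Lipschitz for $\|\cdot\|_\infty$. The constants $C,c$ are absolute and $C_p$ depends only on $p$. All of them may change from line to line.

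## 2. About functions of small influence on the discrete cube

The group $\mathbb F_2^n$ and its subgroups carry the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. We write $\chi_S$ for the characters, $\hat F(S)$ for the Fourier coefficients and $F^{\le k}$ for the part of degree at most $k$. Also $D_jF(y)=\frac12(F(y)-F(y+e_j))$.

A *circuit of size $s$* is a Boolean circuit of fan-in two with at most $s$ gates, which reads at most $s$ input bits. It outputs a dyadic rational in two's complement form, with at most $s$ places on each side of the binary point.

**Definition 2.1.** For $d\ge1$, the class $\mathcal F_d$ consists of the real functions $F$ on a cube of any dimension with

$$\|F\|_4\le1,\qquad \sum_j\mathbb E|D_jF|^{4/3}\le d,\qquad \sum_Se^{|S|/d}\hat F(S)^2\le1. \tag{4}$$

The first lemma is Friedgut's argument [8].

**Lemma 2.1.** *Let $\phi$ be a real function on a cube, $k\in\mathbb N$, $\tau>0$, and $J=\{j:\|D_j\phi^{\le k}\|\ge\tau\}$. Then $|J|\le k\|\phi\|^2\tau^{-2}$ and*

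$$\sum_{|S|\le k,\ S\not\subset J}\hat\phi(S)^2\le\tau^{2/3}3^k\sum_j\mathbb E|D_j\phi|^{4/3}. \tag{5}$$

**Proof.** The first claim follows from $\sum_j\|D_j\phi^{\le k}\|^2\le k\|\phi\|^2$. The left side of (5) is at most
$$\sum_{j\notin J}\|D_j\phi^{\le k}\|^2\le\tau^{2/3}\sum_j\|D_j\phi^{\le k}\|^{4/3}.$$
Now apply Bonami's inequality $\|\psi^{\le k}\|\le3^{k/2}\|\psi\|_{4/3}$, see [19, Chapter 9]. ■

Let $H\subset G$ be subgroups of $\mathbb F_2^n$. For a function $\phi$ on $G$ put
$$\|\phi\|_H^2=\sum_{\beta\in\hat H}\Big(\sum_{\chi\in\hat G:\ \chi|_H=\beta}|\hat\phi(\chi)|\Big)^2 .$$
In the next lemma it is essential that the first sum on the right of (6) has coefficient exactly $1$.

**Lemma 2.2.** *Let $r\ge2$, $M$, $T$ be positive integers with $|G|\le2^r$. Let $\sigma_{t,\nu}$, $t\le T$, $\nu\le M$, be independent uniform points of $G$. They determine a map from sequences $g_1,\dots,g_T$ of real functions on $G$ to sequences $v_1,\dots,v_T$, with two properties.*

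*(i) The function $v_t$ depends only on the values of $g_s$ on the cosets $\sigma_{s,\nu}+H$, $s\le t$, and on the functions $g_s$ with $s\le t-r$.*

*(ii) For every $\phi=\phi_1+\phi_2$,*

$$\mathbb E\sum_t\|\phi-v_t\|^2\le\sum_t\|\phi-g_t\|^2+\frac{8r}M\|\phi_1\|_H^2+4r\|\phi_2\|^2. \tag{6}$$

**Proof.** For $\theta\in\mathbb R^{\hat G}$ let $\theta_\beta$ be its restriction to $\{\chi:\chi|_H=\beta\}$, and put $\Psi(\theta)=\frac12\sum_\beta\|\theta_\beta\|_{\ell_r}^2$. The standard smoothness inequality for $\ell_r$ gives

$$\Psi(\theta+\xi)\le\Psi(\theta)+\langle\nabla\Psi(\theta),\xi\rangle+(r-1)\Psi(\xi). \tag{7}$$

Run through the pairs $(t,\nu)$ in lexicographic order. Let $\theta$ be the sum of all earlier vectors $\xi$, and define

$$\hat u_{t,\nu}=\frac{\nabla\Psi(\theta)}{8r},\qquad w_t=\frac1{4r}\sum_{s\le t-r}\bar\rho_s,\qquad \rho_{t,\nu}=g_t-w_t-u_{t,\nu},$$

$$\xi_{t,\nu}(\chi)=\mathbb E_{y\in\sigma_{t,\nu}+H}\,\rho_{t,\nu}(y)\chi(y),\qquad v_t=w_t+\bar u_t .$$

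A bar denotes the average over $\nu$. Property (i) is clear.

The number $|\xi_{t,\nu}(\chi)|$ depends only on $\chi|_H$, and there are at most $2^r$ characters. Parseval's identity on $H$ therefore bounds $\Psi(\xi_{t,\nu})$ by twice the mean of $\rho_{t,\nu}^2$ on the coset. So, conditionally on the earlier points,
$$\mathbb E\,\xi_{t,\nu}=\hat\rho_{t,\nu},\qquad \mathbb E\,\Psi(\xi_{t,\nu})\le2\|\rho_{t,\nu}\|^2 .$$
For the sum $\theta$ of all the $\xi_{t,\nu}$ we have $\langle\hat\phi_1,\theta\rangle\le\Psi(\theta)/(8r)+4r\|\phi_1\|_H^2$. We bound $\Psi(\theta)$ by summing (7), and take expectations:

$$\mathbb E\sum_{t,\nu}\langle\phi_1-u_{t,\nu},\rho_{t,\nu}\rangle\le\frac14\,\mathbb E\sum_{t,\nu}\|\rho_{t,\nu}\|^2+4r\|\phi_1\|_H^2. \tag{8}$$

Next let $\Theta=\sum_t\bar\rho_t$. Separating the pairs with $|s-t|<r$ gives
$$\|\Theta\|^2\le8r\sum_t\langle w_t,\bar\rho_t\rangle+2r\sum_t\|\bar\rho_t\|^2.$$
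Since $\langle\phi_2,\Theta\rangle\le\|\Theta\|^2/(8r)+2r\|\phi_2\|^2$, we obtain

$$\sum_t\langle\phi_2-w_t,\bar\rho_t\rangle\le\frac14\sum_t\|\bar\rho_t\|^2+2r\|\phi_2\|^2. \tag{9}$$

Finally,
$$\|\phi-u_{t,\nu}-w_t\|^2-\|\phi-g_t\|^2=2\langle\phi-u_{t,\nu}-w_t,\rho_{t,\nu}\rangle-\|\rho_{t,\nu}\|^2 .$$
Average this over $\nu$, sum over $t$, and insert (8), divided by $M$, and (9). Convexity of $\|\cdot\|^2$ gives (6). ■

The cost of this map is polynomial in $|G|$, which is too much for a whole cube. There we use a different map.

**Lemma 2.3.** *Let $H$ be a subgroup of $\mathbb F_2^n$, $k\in\mathbb N$ and $0<\delta<1/2$. There is a random map $g\mapsto v$ which reads $g$ on at most $(k\log(2n)/\delta)^C$ cosets of $H$, chosen independently of $g$, and satisfies*

$$\mathbb E\|\phi-v\|^2\le\|\phi-g\|^2+2\delta(\|\phi\|^2+\|g\|^2) \tag{10}$$

*whenever $\phi$ has degree at most $k$ and its characters have distinct restrictions to $H$. If the values read are dyadic rationals of length $w$, then $v(y)$ is computed exactly from them and from $y$ by a circuit of size $(wnk|H|/\delta)^C$. Its length is at most $w+(nk|H|/\delta)^C$.*

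**Proof.** For $\beta\in\hat H$ let
$$g_\beta(y)=\mathbb E_{h\in H}\,g(y+h)\beta(h)=\sum_{\chi_S|_H=\beta}\hat g(S)\chi_S(y).$$
One coset gives $g_\beta(y)$ for all $\beta$.

Let $Z$ consist of $0$ and the rows of a parity check matrix of a shortened binary BCH code of length $n$ correcting $k$ errors. Then $|Z|\le Ck\log(n+k)$. A set $S$ with $|S|\le k$ is recovered from $(\chi_S(z))_{z\in Z}$ in polynomial time [17].

Let $\kappa$ be least with $2^\kappa\ge|Z|\delta^{-3}$. Let $K$ be the span of $\kappa$ independent uniform vectors, and let $\sigma$ be a further uniform point. For each $\beta\in\hat H$ and $\alpha\in\hat K$ compute
$$a(z)=\mathbb E_{h\in K}\,g_\beta(\sigma+z+h)\alpha(h),\qquad z\in Z .$$
Decode the signs of $a(z)a(0)$. If the result is a set $S$ with $\chi_S|_H=\beta$, put it in a list $\mathcal L_\beta$. Thus $|\mathcal L_\beta|\le2^\kappa$.

Fix $S$ with $|S|\le k$ and $\chi_S|_H=\beta$, and take $\alpha=\chi_S|_K$. Then $a(z)$ differs from $\hat g(S)\chi_S(\sigma+z)$ by an error of mean square at most $2^{-\kappa}\|g_\beta\|^2$. By Chebyshev's inequality, if $|\hat g(S)|>\delta\|g_\beta\|$, then $S$ is listed with probability at least $1-\delta$. So in all cases

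$$|\hat g(S)|\,\mathbb P(S\notin\mathcal L_\beta)\le\delta\|g_\beta\|. \tag{11}$$

Now take fresh uniform points, whose number is the least power of $2$ above $2^\kappa/\delta$. Estimate each listed coefficient by the empirical mean of $g_\beta\chi_S$, and let $v$ have these coefficients. The estimates are unbiased, with total variance at most $\delta\|g\|^2$.

If $P$ is the projection onto the listed characters, then
$$\|\phi-Pg\|^2\le\|\phi-g\|^2+2\langle\phi,g-Pg\rangle.$$
The function $\phi$ has at most one character over each $\beta$. Hence (11) and the Cauchy–Schwarz inequality give $\mathbb E\langle\phi,g-Pg\rangle\le\delta\|\phi\|\|g\|$, and (10) follows. Apart from decoding, the computation uses only signs, sums and divisions by powers of $2$. ■

We come to the central result of this section.

**Theorem 2.1.** *Let $F\in\mathcal F_d$ and $0<\eta\le1/2$. There is a circuit $\Gamma$ of size at most $\exp(Cd\log^4(2/\eta))$ with $\|F-\Gamma\|\le\eta$.*

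**Proof.** Let $L\ge4$ be an integer, to be chosen in Step 5. Let $T$ be the least power of $2$ with $T\ge4d$, and put $\delta=e^{-L/4}/T$.

*Step 1: few variables.* Apply Lemma 2.1 with $k=TL$ and $\tau^{2/3}=3^{-k}e^{-L}/T$. Averaging out the variables outside $J$ changes $F$ by at most $2e^{-L}$ in squared norm, and preserves (4). So we may assume that $F$ has $n\le e^{CTL}$ variables.

*Step 2: sparse restrictions.* Put the variables independently and uniformly into classes $A_1,\dots,A_T$. A *block of level $i$* is a union $A_{j2^i+1}\cup\dots\cup A_{(j+1)2^i}$. We use the levels $0\le i\le i_*$, where $i_*$ is least with $2^{i_*}\ge\log_2T$. Blocks of level $i_*$ are called *top blocks*. Put $b_i=2^iL$, and note that $e^{-b_{i_*}}\le\delta^2$.

Fix a block $B$ of level $i$ and write $b=b_i$. For each value $z$ of the variables outside $B$, we select a part $F_1(\cdot,z)$ of the Fourier expansion of $F(\cdot,z)$.

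- If $\|F(\cdot,z)\|>e^b$, we select nothing.
- Otherwise we apply Lemma 2.1 with $k=3b^2$ and $\tau^{2/3}=3^{-k}e^{-2b}$. We select the sets $S\subset J$ with $|S|\le k$.

Here $|J|\le e^{Cb^2}$, so at most $e^{Cb^4}$ terms are selected. We claim that $F_2=F-F_1$ satisfies

$$\mathbb E\|F_2\|^2\le3e^{-b}. \tag{12}$$

By (4), the sets with $|S|>Tb$ carry Fourier mass at most $e^{-b}$. For any other set, $|S\cap B|$ is binomial with mean at most $b^2$. It exceeds $3b^2$ with probability at most $e^{-b}$. The points $z$ of the first kind contribute at most $e^{-2b}\|F\|_4^4$. By (5), the remaining terms contribute at most $e^{-2b}\,2^id/T\le be^{-2b}$ in expectation. This proves (12).

*Step 3: subgroups.* Put $\mu_i=C_1b_i^4$, with $C_1$ a large absolute integer. For each class $A_a$ take a sequence of independent uniform vectors in $\mathbb F_2^{A_a}$. Let $V_{a,i}$ be the span of the first $\mu_i$ of them. For a block $B$ of level $i$ define
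$$H_B=\prod_{A_a\subset B}V_{a,i},\qquad G_B=\prod_{A_a\subset B}V_{a,i+1}\quad(i<i_*).$$
If $B$ has the halves $B'$, $B''$, then $H_B=G_{B'}\times G_{B''}$.

Two distinct characters of $\mathbb F_2^B$ agree on $H_B$ with probability at most $2^{-\mu_i}$. Write $F_1(\cdot,z)=\sum c_S\chi_S$. For large $C_1$, each character in this sum agrees on $H_B$ with another one with probability at most $e^{-b_i}$. Likewise, averaging over the subgroups,

$$\mathbb E\sum_{S,S'}|c_Sc_{S'}|\,\mathbf 1[\chi_S=\chi_{S'}\text{ on }H_B]\le2\|F(\cdot,z)\|^2. \tag{13}$$

*Step 4: operators.* To each block $B$ we attach an operator $U_B$ on sequences $(g_1,\dots,g_T)$ of functions on $\mathbb F_2^B$. It acts on functions of all the variables by freezing those outside $B$. Let $W_B$ be the identity at level $0$, and $W_B=U_{B''}U_{B'}$ at higher levels.

- If $i<i_*$, then $U_B$ is $W_B$ followed by the map of Lemma 2.2 on each coset of $G_B$. The coset is identified with $G_B$ through a fixed representative. We take $H=H_B$, $r=r_i=2^i\mu_{i+1}$ and $M=M_i=\lceil r_ie^{L/2}\rceil$.
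- If $B$ is a top block, we apply $W_B$ and round its values to dyadic rationals within $\delta$, in the deterministic way given in Step 6. Then we apply Lemma 2.3 to each term of the sequence, with $H=H_B$ and $k=3b_{i_*}^2$.

Each block has its own independent random points. It uses the same points for all cosets and all frozen values.

Let $B_1,\dots,B_K$ be the top blocks. Let every term of $g^{(0)}$ be $F$, rounded within $\delta$, and put $g^{(j)}=U_{B_j}g^{(j-1)}$.

*Step 5: the error.* The sequence $g^{(K)}$ arises through a chain of maps, one for each block. Along this chain we follow
$$\mathcal E=\frac1T\sum_t\mathbb E\|F-g_t\|^2,$$
which starts at a value of at most $\delta^2$. The input of each map is independent of that map's own random points.

For a block of level $i<i_*$, apply (6) on each coset, with $\phi_1$, $\phi_2$ the restrictions of $F_1$, $F_2$. The number $\|\phi_1\|_{H_B}^2$ is at most the sum inside the expectation in (13). We average over the cosets and use (12), (13) and $r_i\le Cb_i^5$. Thus $\mathcal E$ grows by at most
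$$\frac1T\Big(\frac{16r_i}{M_i}+12r_ie^{-b_i}\Big)\le\frac{Ce^{-L/2}}T .$$

For a top block, remove from $F_1(\cdot,z)$ every character that agrees on $H_B$ with another of its characters. The resulting function $F_1'$ satisfies $\|F_1'\|\le1$ and $\mathbb E\|F-F_1'\|^2\le4\delta^2$. Apply (10) with $\phi=F_1'(\cdot,z)$. To pass between $F$ and $F_1'$, and to absorb the rounding, use $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$. The new value of $\mathcal E$ is at most $(1+C\delta)\mathcal E+C\delta$.

There are fewer than $2T$ blocks in all, so at the end $\mathcal E\le Ce^{-L/4}$. Take $L=\lceil C\log(2/\eta)\rceil$ with $C$ large. Then for some $t$ and some outcome of all the random choices, $\Gamma=g^{(K)}_t$ is within $\eta$ of the original $F$. We fix these choices.

*Step 6: the size.* Say that an operator has *cost $Q$ on a subgroup* if the following holds for every coset $X$ of that subgroup and every $t$. The $t$-th output on $X$ is determined by the values $g_s(y)$, with $(y,s)$ in a set $\mathcal Q(X,t)\subset X\times\{1,\dots,t\}$. This set does not depend on $g$, and
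$$\sum_{(y,s)\in\mathcal Q(X,t)}2^{s-t}\le Q .$$

At level $0$, the identity has cost $2^{\mu_0}$ on $H_B$. If $U_{B'}$, $U_{B''}$ have costs $Q'$, $Q''$ on $G_{B'}$, $G_{B''}$, then $W_B$ has cost $Q'Q''$ on $H_B$. Indeed, $U_{B''}$ reads the same positions for every value of the variables in $B'$, so it asks for whole cosets of $G_{B'}$.

By Lemma 2.2(i), passing from $W_B$ on $H_B$ to $U_B$ on $G_B$ multiplies the cost by at most $2M_i+2$. The reason is that there are at most $2^{r_i}$ cosets, and all of them are read only after a delay $r_i$. For a top block the corresponding factor is at most $(Te^L)^C$, by Lemma 2.3. Since $K\le T/\log_2T$, the product of the costs of the $U_{B_j}$ on $\mathbb F_2^{B_j}$ is at most

$$2^{\mu_0T}\prod_{i<i_*}(4M_i)^{T2^{-i}}\cdot(Te^L)^{CT/\log_2T}\le e^{CTL^4}. \tag{14}$$

Here we used $\log M_i\le C(L+i)$.

A value $g^{(j)}_t(y)$ is computed from $y_{B_j}$ and from values of $g^{(j-1)}$ at points in which $y_{B_j}$ is replaced by fixed constants. Unfolding this recursion gives a tree of depth $K$. By (14) it has at most $2^Te^{CTL^4}$ nodes at each depth. At the leaves all variables have been replaced, so the leaves are constants.

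It remains to bound the work at one node. The quantities $n$, $T$, $M_i$, $2^{r_i}$, $1/\delta$ and $|H_{B_j}|\le\exp(C(\log T)^5L^4)$ are all at most $R=e^{CTL^4}$. On a requested coset of $H_{B_j}$, we set the unread values to zero and run $W_{B_j}$ directly. This takes $R^C$ steps, each of which is linear or an evaluation of some $\nabla\Psi$.

The map $\nabla\Psi$ vanishes at $0$, is $R^C$-Lipschitz, and is computable to any precision in polynomial time. So the run magnifies values and errors by at most $2^{R^C}$. Initially $|F|\le2^{n/4}$, and Lemma 2.3 adds at most $R^C$ digits. As there are at most $T$ stages, fixed-point arithmetic with $R^C$ digits gives accuracy $\delta$ throughout. This is the rounding announced in Step 4.

Each node is therefore a circuit of size $R^C$, and so is $\Gamma$. ■

For $h:\mathbb F_2^n\to\{-1,1\}$, the total influence is $\sum_S|S|\hat h(S)^2=\sum_j\mathbb E|D_jh|^{4/3}$.

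**Corollary 2.1.** *If $h$ has total influence at most $I$, where $I\ge1$, and $0<\varepsilon\le1/2$, then a Boolean circuit of size $\exp(CI\varepsilon^{-1}\log^4(2/\varepsilon))$ agrees with $h$ outside a set of measure $\varepsilon$.*

**Proof.** Put $d=I/\varepsilon$ and $F=\sum_Se^{-|S|/(2d)}\hat h(S)\chi_S$. The noise operator is an average of translations, so $|F|\le1$ and $F\in\mathcal F_d$. Also $\mathbb E|h-F|=1-\langle h,F\rangle\le\varepsilon/2$. Take the sign of the circuit given by Theorem 2.1 with $\eta=\varepsilon/2$. ■

For fixed $\varepsilon<1/2$ the size $2^{O(I)}$ is optimal, by counting the functions of $\lfloor I\rfloor$ variables.

## 3. Multivariate dimension-free neural network approximations

We first decompose a Lipschitz function by frequency. On $\mathbb T^N=(\mathbb R/\mathbb Z)^N$ let $P_t$ be the Fourier multiplier $\exp(-t\sum_j|k_j|^{1/2})$. It is convolution with the law of a vector $Y_t$ with independent symmetric $\frac12$-stable coordinates.

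**Lemma 3.1.** *Let $2\le p<\infty$. Let $f$ be Lipschitz on $\mathbb T^N$, with $|f|\le1$ and $\sum_j|\partial_jf|\le2$ almost everywhere. Then $h_t=(1-P_t)^2f$ satisfies $\|h_t\|_p\le C_pt$ for $t=1,\frac12,\frac14,\dots$*

**Proof.** For real $a,b$ we have $(a-b)^2\le2\big|a|a|-b|b|\big|$. Hence a real Lipschitz function $v$ obeys
$$\|v(\cdot+se_j)-v\|_2^2\le4\min(|s|,1)\int|v||\partial_jv| .$$
Integrating against $|s|^{-3/2}ds$ and summing over $j$ gives
$$\sum_k\Big(\sum_j|k_j|^{1/2}\Big)|\hat v(k)|^2\le C\int|v|\sum_j|\partial_jv| .$$

Take $v=\operatorname{sgn}(h_t)|h_t|^{p/2}$, and note that $\sum_j|\partial_jh_t|\le8$. By Jensen's inequality,
$$\|h_t-P_sh_t\|_p^p\le2^p\,\mathbb E\|v-v(\cdot+Y_s)\|_2^2\le C_p\,s\,\|h_t\|_p^{p-1}.$$
Since $h_{2t}=(1+2P_t+P_{2t})h_t$, we have
$$h_t=\tfrac14h_{2t}+\tfrac12(h_t-P_th_t)+\tfrac14(h_t-P_{2t}h_t).$$
So $a_t=\|h_t\|_p/t$ satisfies $a_t\le\frac12a_{2t}+C_pa_t^{1-1/p}$. Young's inequality gives $a_t\le\frac34a_{2t}+C_p$. As $a_1\le4$, the claim follows. ■

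A *digit circuit of size $s$* is a circuit of size $s$ whose inputs are binary digits, of order at most $s$, of the coordinates of $x\in[0,1]^N$.

**Lemma 3.2.** *Let $1\le p<\infty$, $0<\varepsilon\le1$, and $f\in\mathrm{Lip}_N$ with $f(0)=0$. There is a digit circuit $\Gamma$ of size at most $e^{C_p/\varepsilon}$ with $\|f-\Gamma\|_p\le\varepsilon$.*

**Proof.** We may assume $p\ge2$. Replace $x_j$ by twice the distance from $y_j$ to $\mathbb Z$. This gives a function on $\mathbb T^N$, still called $f$, as in Lemma 3.1. It suffices to approximate it. Indeed, on one of the $2^N$ subcubes of side $1/2$ the normalized error is at most the total error. On that subcube, the digits of $y$ are shifted and possibly complemented digits of $x$.

For $\ell\in\mathbb N$, the identity $h_{2t}-h_t=P_t(2+P_t)h_t$ gives
$$f=\sum_{i=0}^\ell P_{2^{-i}}u_i+h_{2^{-\ell}},\qquad u_0=(2-P_1)f,\quad u_i=(2+P_{2^{-i}})h_{2^{-i}}\ \ (i\ge1).$$
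Here $\sum_j|\partial_ju_i|\le24$, and $\|u_i\|_p\le C_p2^{-i}$ for every finite $p$.

Let $E_\ell$ be the conditional expectation on the first $\ell$ digits of each coordinate. Put $F_i=c\,2^iE_\ell P_{2^{-i}}u_i$, where $c$ is a small absolute power of $2$. These are functions on a discrete cube, and

$$\Big\|f-\sum_{i=0}^\ell c^{-1}2^{-i}F_i\Big\|_p\le C_p2^{-\ell},\qquad \|F_i\|_{2p}\le C_p. \tag{15}$$

We check that $F_i\in\mathcal F_d$ with $d=3\cdot2^i$. The first condition in (4) holds for small $c$.

Flipping the $l$-th digit moves a point by $2^{-l}$. So a Lipschitz function $u$ of one variable has $\|D_lu\|_r\le2^{-l}\|u'\|_r$ for $r=1,2$. Write $\hat u(S)$ for its Walsh coefficients and $\hat u(k)$ for its trigonometric ones. Since $|S|\le\max S$,
$$\sum_S2^{|S|}|\hat u(S)|^2\le\Big|\int u\Big|^2+\sum_l2^l\|D_lu\|_2^2\le\sum_k(1+4\pi^2k^2)|\hat u(k)|^2\le\sum_ke^{4|k|^{1/2}}|\hat u(k)|^2 .$$
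Interpolation with Parseval's identity, with change of weights [21], gives for $0<t\le1$
$$\sum_S2^{t|S|/2}|\hat u(S)|^2\le\sum_ke^{2t|k|^{1/2}}|\hat u(k)|^2 .$$
Tensor products of Hilbert space contractions are contractions. Hence on $\mathbb T^N$,
$$\sum_S2^{t|S|/2}\,\widehat{P_tu}(S)^2\le\|u\|_2^2 .$$
This proves the third condition in (4), for small $c$.

It follows that $\sum\mathbb E|DF_i|^2\le d$, the sum being over all digits of all coordinates. The case $r=1$ above gives $\sum\mathbb E|DF_i|\le d$ for small $c$. Hölder's inequality now yields the second condition in (4).

Put $A_i=4^{\ell-i}$. Apply Theorem 2.1 to $F_i$ with $\eta_i=\frac12A_i^{-p}$, and clip the output to $[-A_i,A_i]$. The resulting circuit $\Gamma_i$ satisfies
$$\|F_i-\Gamma_i\|_p\le\|(|F_i|-A_i)_+\|_p+2A_i\eta_i^{2/p}\le C_p/A_i,$$
by (15). Its size is at most $\exp(C_p2^i(\ell-i+1)^4)\le\exp(C_p2^\ell)$.

The sum $\Gamma=\sum c^{-1}2^{-i}\Gamma_i$ thus has size at most $\exp(C_p2^\ell)$. Its error is at most
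$$C_p2^{-\ell}+C_p\sum_i2^{-i}4^{i-\ell}\le C_p2^{-\ell}.$$
Choose the least $\ell$ for which this is at most $\varepsilon$. ■

Let $m_p(N,\varepsilon)$ be the least $m$ such that every $f\in\mathrm{Lip}_N$ is within $\varepsilon$, in $L^p$, of a network with $m$ neurons. Our main result follows.

**Theorem 3.1.** *There is an absolute $\varepsilon_0>0$ such that, for all $q,\lambda>0$, $1\le p<\infty$, $N\in\mathbb N$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,N\log\Big(1+\frac1{N\varepsilon}\Big)\le\log m_p(N,\varepsilon)\le C_p\,N\log\Big(1+\frac1{N\varepsilon}\Big). \tag{16}$$

**Proof.** *Upper bound.* The constant $c_0$ in (3) allows us to assume $f(0)=0$. We first construct a digit circuit of the stated size and error at most $2\varepsilon$. If $N\varepsilon\ge1$, this is Lemma 3.2.

If $N\varepsilon<1$, let $a$ be least with $2^{-a}\le N\varepsilon$. On each dyadic cell $x_0+2^{-a}[0,1]^N$, apply Lemma 3.2 to
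$$y\mapsto2^a\big(f(x_0+2^{-a}y)-f(x_0)\big),$$
with accuracy $1/N$. Round $f(x_0)$ within $\varepsilon$, and let the leading digits select the cell. The error is at most $2\varepsilon$. The size is at most $(2^{aN}e^{C_pN}/\varepsilon)^C$, whose logarithm obeys the bound in (16).

A digit circuit of size $s$ is computed almost everywhere by $Cs^2$ Heaviside neurons and a linear output. The $l$-th digit of $x_j$ is obtained by thresholding $x_j$ minus the contribution of its earlier digits. Each gate takes one neuron, with a half-integer threshold.

For almost every $x$, none of these neurons has argument zero. Replace the Heaviside function by $\frac12(1+g_{q,\lambda}(\kappa\,\cdot))$ and let $\kappa\to\infty$. The networks converge boundedly almost everywhere, hence in $L^p$. This gives error at most $3\varepsilon$, and we replace $\varepsilon$ by $\varepsilon/3$.

*Lower bound.* It suffices to treat $p=1$. Put
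$$N'=\min\Big(N,\Big\lfloor\frac1{128\varepsilon}\Big\rfloor\Big),\qquad \nu=\Big\lfloor\frac1{64N'\varepsilon}\Big\rfloor\ge2,\qquad R=\nu^{N'}.$$
Divide $[0,1]^{N'}$ into $R$ equal cubes $Q$. For signs $\xi_Q$, let $f_\xi(x)=\xi_Q\operatorname{dist}_\infty(x,\partial Q)$ on $Q$. These functions are 1-Lipschitz.

Let $m=m_1(N,\varepsilon)$. After fixing the other $N-N'$ variables suitably, each $f_\xi$ is within $\varepsilon$, in $L^1$, of a network $\mathcal N_\xi$ with $m$ neurons and $N'$ inputs.

The set where $|f_\xi|\ge1/(4\nu N')$ does not depend on $\xi$, and has measure $(1-1/(2N'))^{N'}\ge1/2$. The part of it where $\mathcal N_\xi$ fails to have the right sign has measure at most $4\nu N'\varepsilon\le1/16$. By averaging, there is a translate of the grid, with one point in each cube, on which the mean fraction of wrong signs is at most $1/8$. For at least half of the $\xi$ this fraction is at most $1/4$.

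A Hamming ball of relative radius $1/4$ has at most $2^Re^{-R/8}$ points. So the networks produce at least $\frac12e^{R/8}$ sign patterns on $R$ points. By Sauer's lemma their VC dimension is at least $cR$, once $R$ is large.

Karpinski and Macintyre [13] proved that a logistic network with $m$ neurons and $W$ parameters has VC dimension $O(W^2m^2)$. The function $g_{q,\lambda}$ is affinely equivalent to the logistic function, and $W\le C(m+N')^2$. Hence $R\le C(m+N')^6$.

Now $N'\le\log_2R$ and $R\ge\nu N'\ge1/(128\varepsilon)$. So for small $\varepsilon_0$ we get $\log m\ge\frac17N'\log\nu$. If $N'=N$, then $1+1/(N\varepsilon)\le1+128\nu\le\nu^9$. Otherwise $N'\ge1/(256\varepsilon)$, while $N\log(1+1/(N\varepsilon))\le1/\varepsilon$. In both cases (16) follows. ■

The Jackson type inequality announced in the introduction is a consequence.

**Theorem 3.2.** *Let $q,\lambda>0$, $1\le p<\infty$ and $m\ge2$. Then*

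$$\frac c{\log m}\le\sup_N\ \sup_{f\in\mathrm{Lip}_N}E_m(f)_p\le\frac{C_p}{\log m}, \tag{17}$$

*and (2) holds for all $N\in\mathbb N$ and all real $f\in C([0,1]^N)$.*

**Proof.** The number $N\log(1+1/(N\varepsilon))$ is at most $1/\varepsilon$, and at least $(\log2)/\varepsilon$ when $N\ge1/\varepsilon$. Together with the trivial bound $E_m(f)_p\le1$ on $\mathrm{Lip}_N$, this turns (16) into (17).

For continuous $f$, put $\delta=1/\log m$, $\omega=\omega_1(f,\delta)$ and
$$f_\delta(x)=\inf_y\Big(f(y)+\frac\omega\delta\|x-y\|_\infty\Big).$$
Since $|f(x)-f(y)|\le\omega(1+\|x-y\|_\infty/\delta)$, we have $f-\omega\le f_\delta\le f$. The function $f_\delta$ is $(\omega/\delta)$-Lipschitz. Apply (17) to it. ■

Finally we return to the Banach space valued setting of [1]. Let the coefficients $c_i$ in (3) lie in a real Banach space $X$. Errors are measured in $L^p([0,1]^N;X)$, and $\omega_1$ is defined with the norm of $X$.

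**Theorem 3.3.** *Let $1\le p<\infty$. Inequality (2) holds for all continuous $X$-valued functions, with a constant independent of $N$ and $m$, if and only if $\dim X<\infty$.*

**Proof.** Let $\dim X=k$. In an Auerbach basis, each coordinate of $f$ has modulus of continuity at most that of $f$. If $m\ge4k^2$, apply Theorem 3.2 to each coordinate with $\lfloor m/k\rfloor\ge\sqrt m$ neurons. For smaller $m$, a constant network suffices.

Let $\dim X=\infty$ and fix $m$. By Dvoretzky's theorem, for each $N$ there is a linear map $\iota:\ell_2^N\to X$ with $|u|/2\le\|\iota u\|\le|u|$. The function $f(x)=\iota x/\sqrt N$ is 1-Lipschitz for the maximum norm, and $\|f(x)\|\le1$.

A network takes its values in a subspace $V$ of dimension at most $m+1$. Suppose its $L^1$ error is at most $1/200$. Then, on a set of measure at least $1/2$, $f(x)$ is within $1/100$ of the ball of radius $2$ in $V$. These values are covered by $401^{m+1}$ balls of radius $1/50$.

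The preimage of each such ball has Euclidean diameter at most $0.08\sqrt N$. Its volume is therefore at most $(0.08\sqrt{2\pi e})^N\le2^{-N}$. For large $N$ this is a contradiction. So $E_m(f)_p\ge1/200$, whereas $\omega_1(f,1/\log m)\le1/\log m$. ■

**Remark 3.1.** The restriction $p<\infty$ is necessary. Take $N'=N$ and $\nu=2$ in the lower bound of Theorem 3.1. Networks with uniform error below $1/4$ then shatter the $2^N$ centres of the cubes, so $2^N\le C(m+N)^6$.

The lower bound in (16) holds for every architecture, while the upper bound uses many layers. We do not know whether the order $1/\log m$ is attained with a fixed number of hidden layers.
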